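\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\begin{document}

\title{The Minimal Heat of Classical Erasure on a Hierarchical Causal Network\\ Is a Quantum Circuit Error, up to a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much heat classical stochastic subsystems must dissipate to erase data when they can interact, and read side information, only in a prescribed causal order. Time is unlimited, and memories may have any finite size. We compare the minimal heat $Q$, in units of $k_BT$, with the least mean squared error $\Err$ of a unitary quantum circuit that performs the same erasure with the same layout. On every network $Q\ge\Err$. If the interacting groups are nested or disjoint, and the first and last contain all subsystems, then also $Q\le\Err[1+2\ln(|S|/\Err)]$, where $|S|$ is the number of data values. On one fixed network of two subsystems, every Bell game whose winning conditions are linear modulo two defines a one-bit erasure task with $\frac12(1-\omega^*)\le Q\le2(1-\omega^*)$. Here $\omega^*$ is the \emph{quantum} value of the game, although the system is classical. Together with known hardness results for such games, this shows that no algorithm can estimate the minimal heat on that network to within a constant for all input distributions, even per copy in the thermodynamic limit.
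\end{abstract}

\maketitle

\textit{Introduction.}---Side information lowers the Landauer cost of erasure~\cite{Landauer}, but only if it reaches the right subsystem at the right time. Ito and Sagawa~\cite{IS} expressed such constraints by a causal network. They proved that the entropy production $\sigma$ of a subsystem obeys
\begin{equation}
\E\,\sigma\ge\E\Big[I_{\rm fin}-I_{\rm ini}-\sum_l I^l_{\rm tr}\Big],
\label{IS}
\end{equation}
where $\E$ is the ensemble average, $I_{\rm ini}$ and $I_{\rm fin}$ are the initial and final correlations with other systems, and the $I^l_{\rm tr}$ are transfer entropies.

The right-hand side of (\ref{IS}) is computed from a given dynamics. So are its later refinements and the modularity dissipation of a given operation~\cite{HE,Ito,Boyd,WolpertBN}. A law in the sense of Carnot or Landauer says more: it gives the least cost of a task over all devices. Bounds that depend only on the end points are known when one fixed constraint holds throughout the process~\cite{WolpertSSL,KW}, and the optimization of the gates of a given logical circuit has been studied recently~\cite{Condon}. When the connections change in time, however, a device can store correlations in hidden memories of any size and use them later. To our knowledge, the least cost has not been characterized in that setting.

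In this Letter, we determine it for erasure, up to a logarithmic factor, on hierarchical networks with any number of subsystems and stages. The answer is the error of the best quantum circuit with the same layout. For tasks built from linear Bell games we remove the logarithm, and the heat is fixed within a factor of four by the quantum value of the game. It follows that no computable second law is tight on causal networks.

Tsirelson's bound has been derived from informational principles~\cite{IC}, and has appeared in thermodynamic models that contain a quantum device~\cite{Henaut,Cwik}. Here every device is a finite classical Markov chain, and the quantum value bounds the heat from both sides.

\textit{Causal networks.}---We consider finitely many subsystems and read-only signals $z=(z_1,\dots,z_K)$. A \emph{network} is a sequence of nonempty sets of subsystems $J_1,\dots,J_K$, called \emph{modules}. During stage $k$, the subsystems in $J_k$ may read one another and $z_k$, and may make any number of transitions. All other subsystems are frozen. Unrolling the stages in time gives a Bayesian network as in Ref.~\cite{IS}.

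We call the network \emph{hierarchical} if any two modules are nested or disjoint, and $J_1$ and $J_K$ contain all subsystems. Modules may recur any number of times and in any order.

A \emph{task} is a distribution $p(s,z)$ on finite alphabets, where the datum $s$ lies in a set $S$ with $|S|\ge2$. Initially subsystem 1 holds $s$, and the others are in a blank state $0$. At the end all subsystems must be blank. A \emph{protocol} chooses a finite state space for each subsystem, and a transition probability $p_k(x'|x,z_k)$ for the state of module $J_k$ in each stage.

\textit{Heat and erasure error.}---Let $q=\sum_kq_k$ be the entropy change of the bath, that is, the heat in units of $k_BT$. As in Ref.~\cite{IS}, each transition obeys the detailed fluctuation theorem. For a stage with one transition,
\begin{equation}
q_k=\ln\frac{p_k(x'|x,z_k)}{\tilde p_k(x|x',z_k)},
\label{DFT}
\end{equation}
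where $\tilde p_k$ is a backward transition probability. The mean heat of any stage is at least $H(x|z_k)-H(x'|z_k)$, where $H$ is the Shannon entropy, and this value is reached quasistatically (Supplemental Material, Sec.~A). The minimal heat of the task is therefore
\begin{equation}
Q(p)\equiv\inf\sum_{k=1}^K\big[H(x^{J_k}_{k-1}|z_k)-H(x^{J_k}_k|z_k)\big].
\label{Q}
\end{equation}
Here $x_k$ is the joint state after stage $k$, the superscript restricts it to a module, and the infimum is over protocols. Running protocols side by side shows that $Q$ is subadditive on independent tasks. Hence the heat per copy, $Q_\infty(p)\equiv\lim_nQ(p^{\otimes n})/n$, exists and is at most $Q(p)$.

We next define a quantum problem that involves no bath. Each subsystem gets a finite-dimensional Hilbert space, and $\Hs$ is their tensor product. The initial configurations label orthonormal product basis vectors $|s\rangle$, and the blank configuration labels a basis vector $|0\rangle$. A \emph{circuit} applies in stage $k$ a unitary $U_k(z_k)$ that acts only on $J_k$. With $U(z)=U_K(z_K)\cdots U_1(z_1)$, the \emph{erasure error} is
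\begin{equation}
\Err(p)\equiv\inf\E\,\big\|U(z)|s\rangle-|0\rangle\big\|^2,
\label{Err}
\end{equation}
where the infimum is over all dimensions and circuits. Since the sign of $U_1$ is free, $\Err\le2$.

\textit{Main result.}---The quantities (\ref{Q}) and (\ref{Err}) bound each other.

\textbf{Theorem 1.} \textit{On any network, every protocol satisfies}
\begin{equation}
\E\,e^{-q/2}\le1-\Err/2,
\label{half}
\end{equation}
\textit{and hence $Q\ge-2\ln(1-\Err/2)\ge\Err$. On a hierarchical network,}
\begin{equation}
\Err\le Q\le\Err\Big[1+2\ln\frac{|S|}{\Err}\Big],
\label{main}
\end{equation}
\textit{where the right-hand side is zero for $\Err=0$.}

The constants do not depend on the number of subsystems, stages or signal values. In particular, on a hierarchical network, classical devices can erase with arbitrarily little heat if and only if quantum circuits can erase with arbitrarily small error.

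For a sharper statement we use the \emph{Bell network}. It has two subsystems $A,B$ and four stages. First $A$ and $B$ interact without a signal. Then $A$ alone reads $u$, and $B$ alone reads $v$. Finally $A$ and $B$ interact and read $w$.

In a \emph{linear game} $G$, two separated players receive questions $(i,j)$ drawn from a distribution $\pi$ on a finite set. They return bit strings $a,b$ of fixed lengths. They win if
\begin{equation}
\alpha\cdot a+\beta\cdot b=c\quad\text{for all }(\alpha,\beta,c)\in L_{ij},
\label{win}
\end{equation}
where arithmetic is modulo two and $L_{ij}$ is a linear subspace. We assume $(0,0,1)\notin L_{ij}$, so that each pair of questions has a winning answer. The quantum value $\omega^*(G)$ is the supremum of the winning probability over finite-dimensional entangled strategies. The classical value is denoted by $\omega_c(G)$. In the game $G^m$ the players must win all of $m$ independent copies, and $\omega^*(G^0)=1$.

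The game defines a task $p_G$ on the Bell network. Draw $(i,j)$ from $\pi$. Independently draw uniform strings $\alpha,\beta$ and a uniform bit $s$, and set
\begin{equation}
\begin{gathered}
u=(i,\alpha),\qquad v=(j,\beta),\\
w=\big(i,\,j,\,(\alpha,\beta,s)+L_{ij}\big).
\end{gathered}
\label{task}
\end{equation}
The last entry of $w$ is a coset of $L_{ij}$. The three signals together determine $s$. Thus (\ref{IS}), applied to the pair $AB$, gives only $Q\ge H(s|u,v,w)=0$.

\textbf{Theorem 2.} \textit{For every linear game,}
\begin{equation}
\frac{1-\omega^*}{2}\le\ln\frac{2}{1+\omega^*}\le Q(p_G)\le2(1-\omega^*).
\label{bell}
\end{equation}
\textit{For $n$ copies processed jointly,}
\begin{equation}
Q(p_G^{\otimes n})\ge-\ln\Big[2^{-n}\sum_{m=0}^n\binom nm\omega^*(G^m)\Big].
\label{many}
\end{equation}

We give three examples and an application before turning to the proofs.

\textit{Example 1.}---Take one subsystem, one stage and no signal, and let $s$ be a bit with $p(1)=\epsilon$. As $\epsilon\to0$, we have $Q=H(s)\sim\epsilon\ln(1/\epsilon)$ and $\Err=2-2\sqrt{\epsilon^2+(1-\epsilon)^2}\sim2\epsilon$. The logarithm in (\ref{main}) therefore cannot be removed in general.

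\textit{Example 2.}---In the Clauser--Horne--Shimony--Holt game, $i,j$ are uniform bits and the winning condition is $a+b=ij$. The signal $w$ is equivalent to $(i,j,\alpha+\beta,s+ij\alpha)$. Tsirelson's value $\omega^*=\cos^2(\pi/8)$~\cite{Tsirelson} gives $Q\ge0.076$. Since $\omega^*(G^m)=\omega^*(G)^m$ for this game~\cite{CSUU}, inequality (\ref{many}) gives $Q_\infty\ge0.076$ as well. No memory size and no block coding can remove this heat.

For comparison, a deterministic strategy for any linear game gives a simple protocol. Split $s$ into two uniform bits with sum $s$. Let $A$ add $\alpha\cdot a$ to its bit, and let $B$ add $\beta\cdot b$ to its bit. Given $w$, the new sum is known if the answers win, and is uniform otherwise. Equation (\ref{Q}) then yields
\begin{equation}
Q(p_G)\le(1-\omega_c)\ln2,
\label{classical}
\end{equation}
which is less than $0.174$ in this example.

\textit{Example 3.}---One might expect (\ref{classical}) to be of the right order for a classical device. It is not. The odd cycle game of length $N$ has $\omega_c=1-1/(2N)$ and $\omega^*=\cos^2(\pi/4N)$~\cite{CHTW}. By (\ref{bell}), the minimal heat is of order $N^{-2}$, whereas (\ref{classical}) is of order $N^{-1}$. The magic square game has $\omega_c<1$ and $\omega^*=1$~\cite{CHTW}, so $Q=0$. The quantum value in (\ref{bell}) thus cannot be replaced by the classical one. There is no conflict with Bell's theorem, because $A$ and $B$ never produce answers while they are apart.

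\textit{No computable second law is tight.}---Theorem 2 limits what any effective refinement of (\ref{IS}) can achieve.

\textbf{Corollary.} \textit{Fix $0<\epsilon<C$, and consider tasks $p$ on the Bell network with rational probabilities and arbitrary finite alphabets.}

\textit{(i) No algorithm distinguishes $Q(p)\le\epsilon$ from $Q_\infty(p)\ge C$. In particular, neither $Q$ nor $Q_\infty$ can be computed to within a fixed additive error.}

\textit{(ii) Suppose that an algorithm, given $p$, prints a finite or infinite list of valid rational lower bounds on $Q(p)$. Then for some $p$ with $Q_\infty(p)\ge C$, no bound on the list exceeds $\epsilon$.}

\textit{Proof.} We use two known results about linear system games. In these linear games one player assigns the variables of an equation, and the other assigns one of those variables.

First, there is a constant $\kappa<1$ such that, for every $\eta>0$, a Turing machine can be effectively converted into a linear system game with rational $\pi$ that has $\omega^*\ge1-\eta$ if the machine halts and $\omega^*\le\kappa$ otherwise. This is due to Taller and Vidick~\cite{TV} and rests on ${\rm MIP}^*={\rm RE}$~\cite{MIP}. (For the passage from synchronous to general strategies, see their Sec.~6 and Ref.~\cite{Vidick}. References~\cite{LIN} obtain $\eta=0$.)

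Second, these are projection games, meaning that each answer $a$ admits at most one winning $b$. For such games $\omega^*(G)\le\kappa$ implies $\omega^*(G^m)\le\theta^m$, where $\theta<1$ depends only on $\kappa$~\cite{DSV}.

We may lower $\epsilon$ to a rational number. Put $\delta=\ln[2/(1+\theta)]$, fix an integer $n\ge C/\delta$ and $\eta=\epsilon/2n$, and let $p=p_G^{\otimes n}$. If the machine halts, (\ref{bell}) and subadditivity give $Q(p)\le\epsilon$. Otherwise (\ref{many}) gives $Q_\infty(p)\ge n\delta\ge C$. This proves (i). If (ii) failed, a bound above $\epsilon$ would eventually be printed exactly for the machines that do not halt. But these machines are not recursively enumerable. $\Box$

Two earlier results are related. Li~\cite{Li} showed that the exact conditional independences implied by a pair of Bayesian networks are undecidable. Wydaeghe~\cite{Wyd} used ${\rm MIP}^*={\rm RE}$ to show that capacities of classical Gaussian networks are uncomputable.

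\textit{Derivation of the main result.}---For the lower bound, we take the classical states of a protocol as an orthonormal basis. Define an operator $M_k(z_k)$ on module $J_k$ by
\begin{equation}
\langle x'|M_k|x\rangle=\sqrt{p_k(x'|x,z_k)\,\tilde p_k(x|x',z_k)}.
\end{equation}
Such matrices are familiar from quantum walks~\cite{Szegedy}. The Cauchy--Schwarz inequality gives
\begin{equation}
|\langle f|M_k|g\rangle|^2\le\Big(\sum_{x,x'}|f_{x'}|^2\tilde p_k\Big)\Big(\sum_{x,x'}|g_x|^2p_k\Big),
\end{equation}
and the right-hand side equals $\|f\|^2\|g\|^2$. Hence $\|M_k\|\le1$. Every trajectory starts at $s$ and ends at $0$. Summing over trajectories with (\ref{DFT}), or with (\ref{stage}) for stages with many transitions, we obtain
\begin{equation}
\E\,e^{-q/2}\le\E\,\langle0|M_K\cdots M_1|s\rangle.
\label{amp}
\end{equation}

Each singular value of $M_k$ can be written as $(e^{{\rm i}\vartheta}+e^{-{\rm i}\vartheta})/2$. Therefore $M_k(z_k)$ is the mean of two unitaries on $J_k$ that depend only on $z_k$. The right-hand side of (\ref{amp}) is thus an average over $2^K$ circuits of $\E\,{\rm Re}\langle0|U(z)|s\rangle$. By (\ref{Err}), each term is at most $1-\Err/2$. This proves (\ref{half}), and Jensen's inequality gives the lower bound on $Q$.

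For the upper bound, we must turn a circuit into a classical protocol. Regard $\Hs$ as a real Euclidean space with inner product $(\phi,\zeta)={\rm Re}\langle\phi|\zeta\rangle$, and let $\gamma$ be its standard Gaussian measure. A \emph{profile} is a function $\varphi\ge0$ on the real line with mean one and finite second moment under the standard normal law. For a unit vector $\phi$, define
\begin{equation}
P_\phi(d\zeta)=\varphi\big((\phi,\zeta)\big)\,\gamma(d\zeta).
\end{equation}
A sample from $P_\phi$ is a noisy classical record of $\phi$.

\textbf{Lemma.} \textit{On a hierarchical network, choose a circuit, a profile, and unit vectors $\psi_s\in\Hs$. Let $\Phi=U(z)\psi_s$, and let $\zeta_0$ have law $P_{\psi_s}$ given $(s,z)$. For any probability measures $R_{z_K}$ on $\Hs$ that depend only on the last signal,}
\begin{equation}
Q\le H(s|\zeta_0)+\E\,D(P_\Phi\|R_{z_K}),
\label{lemma}
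\end{equation}
\textit{where $D$ is the relative entropy.}

The proof is in Sec.~B. The idea is to store the record as a vector multiplied by random unitary matrices, one for each module. A module can then apply its gate to the record by a reversible local change that leaves no other trace of its signal. The masking is borrowed from Kilian's randomization in secure computation~\cite{Kilian}, and the representation of vectors by Gaussian laws from rounding arguments for games~\cite{Barak}.

We apply the Lemma with $\psi_s=|s\rangle$, $R=P_{|0\rangle}$ and $\varphi(t)=e^{\sqrt\lambda\,t-\lambda/2}$, where $\lambda\ge0$. Then $P_\phi$ is a Gaussian with mean $\sqrt\lambda\,\phi$, so $D(P_\Phi\|R)=\frac\lambda2\|\Phi-|0\rangle\|^2$. For $s\ne s'$, the overlap $\int\!\sqrt{dP_{|s\rangle}dP_{|s'\rangle}}$ equals $e^{-\lambda/4}$. Bounding the Shannon entropy by the R\'enyi entropy of order $1/2$, and using Jensen's inequality, we get
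\begin{align}
H(s|\zeta_0)&\le\ln\E\Big(\sum_s\sqrt{p(s|\zeta_0)}\Big)^2\nonumber\\
&\le\ln\big(1+|S|e^{-\lambda/4}\big)\le|S|e^{-\lambda/4}.
\end{align}
Taking the infimum over circuits gives
\begin{equation}
Q\le|S|e^{-\lambda/4}+\lambda\Err/2 .
\end{equation}
The choice $\lambda=4\ln(|S|/\Err)$, or $\lambda\to\infty$ if $\Err=0$, proves (\ref{main}).

Theorem 2 follows from a Fourier analysis of (\ref{Err}) and from the Lemma with another profile. These two steps are given in Secs.~C and D.

\textit{Conclusion.}---On hierarchical causal networks, the minimal heat of classical erasure agrees with a quantum circuit error up to a logarithmic factor. For tasks built from linear games it agrees with $1-\omega^*$ up to a constant factor. Upper bounds on the quantum values of these games are therefore second laws for classical networks, and entangled strategies are designs for efficient classical demons. The upper bounds on heat are infima, approached with large memories and slow driving. We have not proved an upper bound for networks whose modules overlap without nesting, where only the lower bound of Theorem 1 is established.

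\widetext
\appendix
\section{SUPPLEMENTAL MATERIAL}

\section{A: Heat of one stage}

Suppose that a stage consists of several transitions, each obeying (\ref{DFT}) with its own backward probability. Let $p_k$ and $\tilde p_k$ be the composed forward and backward transition probabilities of the module. Along each possible path, the forward probability times $e^{-q_k}$ is the backward probability. Summing over the paths from $x$ to $x'$ gives $p_k\,\E[e^{-q_k}|x,x',z_k]\le\tilde p_k$. By Jensen's inequality,
\begin{equation}
p_k\,\E[e^{-q_k/2}|x,x',z_k]\le\sqrt{p_k\tilde p_k},\qquad
\E[q_k|x,x',z_k]\ge\ln(p_k/\tilde p_k).
\label{stage}
\end{equation}
Given $z$ and $x_0,\dots,x_K$, the paths within different stages are independent. The first inequality therefore yields (\ref{amp}). The second inequality and the nonnegativity of relative entropy give
\begin{equation}
\E\,q_k\ge H(x|x',z_k)-H(x'|x,z_k)=H(x|z_k)-H(x'|z_k).
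\label{stagemin}
\end{equation}
This is (\ref{IS}) for a single stage.

For a single transition, equality holds when $\tilde p_k$ is the Bayesian inverse of $p_k$. The following quasistatic realization with spare states is standard~\cite{Maroney}. The subsystems of the module write the components of $x'$ into blank registers, one at a time. They then erase the components of $x$, one at a time. Each step is conditioned on $z_k$ and on all other registers of the module. By the chain rule, writing absorbs the heat $H(x'|x,z_k)$ and erasing releases $H(x|x',z_k)$.

By (\ref{stagemin}), the mean heat of any admissible sequence of transitions, with any choice of backward probabilities, is an upper bound on $Q$. We use this in the next section.

\section{B: Proof of the Lemma}

\textit{A continuous model.} For each distinct module $J$, introduce a unitary matrix $g_J$ on the Hilbert space of $J$, and assign it to one subsystem in $J$. Introduce also a vector $\xi\in\Hs$, assigned to subsystem 1. Let $\mu$ be the product of the Haar measures for the $g_J$ and of $\gamma$ for $\xi$. It is a product measure over the subsystems. Define
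\begin{equation}
\Gamma=\prod_Jg_J,\qquad \rho_\phi=\varphi\big((\phi,\Gamma\xi)\big),
\end{equation}
where the factors are in a fixed order with $|J|$ nondecreasing from left to right. Under $\mu$, the vector $\Gamma\xi$ has law $\gamma$. For a unit vector $\phi$, the function $\rho_\phi$ is therefore a probability density in $L^2(\mu)$, and under it $\Gamma\xi$ has law $P_\phi$.

Consider stage $k$, and write $J=J_k$. Because the network is hierarchical, each factor to the left of $g_J$ belongs to a proper subset of $J$ or to a module disjoint from $J$. Let $W$ and $V$ be the ordered products of these two kinds of factors, respectively. The factors of $V$ commute with all operators on $J$, so $\Gamma=VWg_J\cdots$. Let $T_k$ be the map
\begin{equation}
g_J\longmapsto W^{-1}U_k(z_k)\,W\,g_J ,
\end{equation}
with all other variables unchanged. It involves only $z_k$ and variables assigned to $J$. It is a bijection, and it preserves $\mu$ by the invariance of the Haar measure. It changes $\Gamma$ into $U_k\Gamma$. Thus the isometry $\hat T_kf=f\circ T_k^{-1}$ of $L^2(\mu)$ satisfies
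\begin{equation}
\hat T_k\rho_\phi=\rho_{U_k\phi}.
\label{cov}
\end{equation}

\textit{A finite protocol.} Partition the range of the variables of each subsystem into finitely many cells of positive measure. These cells, together with the data and blank states, are the states of that subsystem. Let $\mu(x)$ be the measure of a joint cell $x$, and let $\mathsf C$ be the operator that averages a function over each joint cell. The protocol has three parts.

(a) At the start of stage 1, replace $s$ by a joint cell $y_0$ drawn from $\rho_{\psi_s}\mu$. This is allowed because $J_1$ contains all subsystems. With backward probability $p(s|y_0)$, the mean heat is $H(s)-H(y_0)$.

(b) In stage $k=1,\dots,K$, go from $y_{k-1}$ to $y_k$ as follows. The module moves from cell $x$ to cell $x'$ with the probability that $T_k$ maps a $\mu$-random point of $x$ into $x'$. This finite transition matrix preserves the cell measures. Hence $\mu(x)p(x'|x,z_k)/\mu(x')$ is a normalized backward probability. With this choice the heat is $\ln\mu(y_k)-\ln\mu(y_{k-1})$, since the factors of the frozen subsystems cancel.

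(c) At the end of stage $K$, erase $y_K$ while reading $z_K$. This is allowed because $J_K$ contains all subsystems. With backward probability $p(y_K|z_K)$, the mean heat is $H(y_K|z_K)$.

On densities that are constant on cells, step (b) acts as $\mathsf C\hat T_k$. Given $(s,z)$, the density of $y_K$ relative to $\mu$ is therefore
\begin{equation}
r=\mathsf C\hat T_K\cdots\mathsf C\hat T_1\mathsf C\rho_{\psi_s}.
\end{equation}
Write $\mathsf S[f]=\int f\ln f\,d\mu$. A random cell $y$ with density $f$ satisfies $H(y)+\E\ln\mu(y)=-\mathsf S[f]$. The heats in (b) telescope, and adding the three parts gives
\begin{equation}
Q\le H(s)+\mathsf S\big[\mathsf C\,\E\rho_{\psi_s}\big]-\E\,\mathsf S\big[\E(r|z_K)\big].
\label{finite}
\end{equation}
The averages here are over the finitely many values of $(s,z)$.

\textit{The limit of fine cells.} Refine the partitions along a sequence that generates the Borel sets up to null sets. By martingale convergence, $\mathsf C$ tends strongly to the identity on $L^2(\mu)$. All the operators in $r$ are contractions, so (\ref{cov}) gives $r\to\rho_\Phi$ in $L^2(\mu)$ for each $(s,z)$. The functional $\mathsf S$ is continuous on nonnegative functions in $L^2(\mu)$, because $|f\ln f|\le1+f^2$ provides uniform integrability. Hence (\ref{finite}) implies
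\begin{equation}
Q\le H(s)+\mathsf S\big[\E\rho_{\psi_s}\big]-\E\,\mathsf S\big[\E(\rho_\Phi|z_K)\big].
\end{equation}
The number $\mathsf S_0=\mathsf S[\rho_\phi]$ is the same for all unit vectors $\phi$. Put $\zeta=U(z)\zeta_0$, which has law $P_\Phi$ given $(s,z)$. All the densities above are functions of $\Gamma\xi$, so
\begin{equation}
\mathsf S_0-\mathsf S\big[\E\rho_{\psi_s}\big]=I(s:\zeta_0),\qquad
\mathsf S_0-\E\,\mathsf S\big[\E(\rho_\Phi|z_K)\big]=I(s,z:\zeta\,|\,z_K),
\end{equation}
where $I$ is the mutual information. Thus $Q\le H(s|\zeta_0)+I(s,z:\zeta\,|\,z_K)$. The last term is the minimum of $\E\,D(P_\Phi\|R_{z_K})$ over all choices of $R_{z_K}$. This proves (\ref{lemma}). $\Box$

\section{C: Lower bounds for linear games}

Consider any circuit for $p_G^{\otimes n}$. In this section $i,j,\alpha,\beta,s,a,b$ denote $n$-tuples, with components indexed by $\nu$. The vectors $\psi_s=U_1|s\rangle$ are orthonormal. Let $A_{i\alpha}$ and $B_{j\beta}$ be the unitaries of the two middle stages, and let $\chi_w=U_4(w)^\dagger|0\rangle$. The mean amplitude of the circuit is
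\begin{equation}
Z=\E\,\langle0|U(z)|s\rangle=\E\,\langle\chi_w|A_{i\alpha}\otimes B_{j\beta}|\psi_s\rangle .
\end{equation}
For $t\in\{0,1\}^n$, define the Fourier coefficients
\begin{gather}
\hat A_{ia}=\E_\alpha(-1)^{\alpha\cdot a}A_{i\alpha},\qquad
\hat B_{jb}=\E_\beta(-1)^{\beta\cdot b}B_{j\beta},\qquad
\hat\psi_t=\E_s(-1)^{s\cdot t}\psi_s,\nonumber\\
\hat\chi_{ij}(a,b,t)=\E_{\alpha,\beta,s}(-1)^{\alpha\cdot a+\beta\cdot b+s\cdot t}\chi_w .
\end{gather}
Parseval's identity and the orthonormality of the $\psi_s$ give
\begin{equation}
\sum_a\hat A_{ia}^\dagger\hat A_{ia}=1,\qquad
\sum_b\hat B_{jb}^\dagger\hat B_{jb}=1,\qquad
\sum_{a,b,t}\|\hat\chi_{ij}(a,b,t)\|^2=1,\qquad
\|\hat\psi_t\|^2=2^{-n}.
\label{pars}
\end{equation}
The first two identities say that the Fourier coefficients define quantum measurements. The same device is used in linearity tests against entangled players, as in Ref.~\cite{TV}.

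The vector $\chi_w$ is unchanged when $(\alpha_\nu,\beta_\nu,s_\nu)$ is shifted by an element of $L_{i_\nu j_\nu}$. Therefore $\hat\chi_{ij}$ vanishes outside the set $\mathcal W_{ij}$ of triples such that $(a_\nu,b_\nu,t_\nu)$ is orthogonal to $L_{i_\nu j_\nu}$ for every $\nu$. By Plancherel's identity and the Cauchy--Schwarz inequality,
\begin{equation}
|Z|^2=\Big|\E_{ij}\sum_{(a,b,t)\in\mathcal W_{ij}}\langle\hat\chi_{ij}(a,b,t)|\hat A_{ia}\otimes\hat B_{jb}|\hat\psi_t\rangle\Big|^2
\le\E_{ij}\sum_{(a,b,t)\in\mathcal W_{ij}}\big\|(\hat A_{ia}\otimes\hat B_{jb})\hat\psi_t\big\|^2 .
\label{CS}
\end{equation}

Fix $t$. By (\ref{pars}), the state $2^{n/2}\hat\psi_t$ and the measurements $\{\hat A_{ia}^\dagger\hat A_{ia}\}_a$, $\{\hat B_{jb}^\dagger\hat B_{jb}\}_b$ form an entangled strategy. For a copy with $t_\nu=1$, the orthogonality condition is exactly the winning condition (\ref{win}). The contribution of $t$ to (\ref{CS}) is thus at most $2^{-n}$ times the probability that this strategy wins all copies with $t_\nu=1$. The questions of the remaining copies are independent of these, and can be fixed at their most favorable values. That probability is therefore at most $\omega^*(G^{|t|})$, where $|t|$ is the number of ones in $t$.

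The supremum of ${\rm Re}\,Z$ over circuits is $1-\Err/2$. Summing over $t$, we conclude that
\begin{equation}
\big[1-\Err(p_G^{\otimes n})/2\big]^2\le2^{-n}\sum_{m=0}^n\binom nm\omega^*(G^m).
\end{equation}
Theorem 1 now gives (\ref{many}). The case $n=1$ gives the lower bounds in (\ref{bell}). $\Box$

\section{D: Upper bound for linear games}

Take a finite-dimensional strategy for $G$, with state $\Psi$ and winning probability $\omega$. By Naimark dilation we may assume that its measurements $\{E^i_a\}$ and $\{F^j_b\}$ are projective. We apply the Lemma with $U_1=U_4=1$ and
\begin{equation}
U_2(u)=\sum_a(-1)^{\alpha\cdot a}E^i_a,\qquad
U_3(v)=\sum_b(-1)^{\beta\cdot b}F^j_b,\qquad
\psi_s=(-1)^s\Psi,\qquad
\varphi(t)=2\max(t,0)^2 .
\end{equation}
The sign of $(\Psi,\zeta_0)$ determines $s$ almost surely, so $H(s|\zeta_0)=0$. The final vector is
\begin{equation}
\Phi=\sum_{a,b}(-1)^{s+\alpha\cdot a+\beta\cdot b}\,(E^i_a\otimes F^j_b)\Psi=\Phi_{\rm win}+\Phi_{\rm lose},
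\end{equation}
where the two terms collect the winning and the losing answers. They are orthogonal, and $\|\Phi_{\rm lose}\|^2=\epsilon_{ij}$ is the probability of losing on the questions $(i,j)$. By (\ref{win}), the sign attached to a winning answer is constant on each coset of $L_{ij}$. Hence $\Phi_{\rm win}$ and $\epsilon_{ij}$ are functions of $w$.

If $\epsilon_{ij}=0$, we take $R_w=P_\Phi$, and the relative entropy vanishes. Otherwise write
\begin{equation}
(\Phi,\zeta)=\tau+\sqrt{\epsilon_{ij}}\,\eta,\qquad
\tau=(\Phi_{\rm win},\zeta),\qquad
\eta=(\Phi_{\rm lose},\zeta)/\sqrt{\epsilon_{ij}} .
\end{equation}
Under $\gamma$, the variable $\eta$ is standard normal and independent of $\tau$. The density of $P_\Phi$ relative to $\gamma$ is $f^2$, where $f(\tau,\eta)=\sqrt2\max(\tau+\sqrt{\epsilon_{ij}}\,\eta,0)$. Let $R_w$ have the density $\E_\eta f^2$, obtained by averaging over $\eta$ at fixed $\tau$. It is determined by $\Phi_{\rm win}$ and $\epsilon_{ij}$, and hence by $w$.

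Gross's logarithmic Sobolev inequality~\cite{Gross} states that $\E_\eta[f^2\ln(f^2/\E_\eta f^2)]\le2\,\E_\eta(\partial_\eta f)^2$ for a Lipschitz function $f$ of a standard normal variable $\eta$. Applying it at fixed $\tau$, and then averaging over $\tau$, we obtain
\begin{equation}
D(P_\Phi\|R_w)\le2\int(\partial_\eta f)^2\,d\gamma
=4\epsilon_{ij}\,\gamma\{\zeta:(\Phi,\zeta)>0\}=2\epsilon_{ij}.
\end{equation}
The Lemma gives $Q(p_G)\le2\,\E\,\epsilon_{ij}=2(1-\omega)$. Letting $\omega\to\omega^*$ completes the proof of Theorem 2. $\Box$

\end{document}
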